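# Global convergence and cycles of the semismooth Newton method for the regularized N membranes problem

Claude

*Autonomous unpublished manuscript*

## Abstract

For the regularized contact problem between two isotropic membranes, the semismooth Newton method with full steps is known to converge from any initial guess. We ask which stacks of membranes share this property. We consider $N\ge2$ membranes over a bounded convex plane domain, each with a constant positive definite tension tensor. We prove that the method converges for all data, all regularization parameters and all initial guesses if and only if the tensors are proportional. In that case, weighted partial sums of the displacements converge monotonically and superlinearly. Otherwise, for every sufficiently large parameter there are smooth data for which every non-penetrating initial guess is attracted to a cycle of period three.

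**Keywords:** Unilateral contact; N membranes problem; Semismooth Newton method; Global convergence; Cycling; Maximum principle

## 1 Introduction

The contact of two elastic membranes is a basic model in which the contact zone is one of the unknowns [1]. Zhang, Yan and Ran [2] proved that a semismooth Newton method (SSNM) for its regularization converges globally in function space. Their argument follows Ito and Kunisch [3]: the gap solves a scalar problem with a maximum principle, so the gaps increase and the active sets decrease. This reduction is lost for three or more membranes [4, 5] and for membranes governed by different operators [6]. It is natural to ask whether global convergence is lost as well.

In finite dimensions, the corresponding active set method converges globally for M-matrices and their small perturbations [7]. This covers the dual of isotonic regression [8], which is the N membranes problem without a space variable. For other P-matrices, even symmetric positive definite ones, the method may cycle [9, 10]. In function space, global convergence without a maximum principle has been obtained by modifying the Newton steps [11, 12], and divergence of the unmodified method is observed numerically in [11]. Mesh dependence for unregularized problems is analysed in [13]. To our knowledge, none of the available results decides the question above.

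We answer it for constant tension tensors. The number of membranes plays no role, whereas any departure from proportional tensions allows cycles. For the first statement, we show that partial sums of the displacements turn SSNM into Howard's algorithm [14] for a Bellman system. The substitution is in the spirit of hidden Z-matrices [15] and of the link between Bellman equations and variational inequalities in [16]. For the second statement, we construct signed loads whose potential is nearly prescribed on their support while their far field is nearly unchanged. A related failure of the maximum principle, for a Riesz kernel in $\mathbb R^5$, was found by Eiderman and Nazarov [17] with a different construction.

Section 2 states the problem and the main results, and Sect. 3 gives two reformulations. Convergence is proved in Sect. 4. The signed loads are constructed in Sect. 5 and the cycles in Sect. 6. Section 7 treats finite element discretizations.

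## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with boundary $\Gamma$, and let $N\ge2$. The tension of the $i$th membrane is a constant symmetric positive definite matrix $T_i$, and $L_i=-\operatorname{div}(T_i\nabla\,\cdot)$. The tensions are called *proportional* if $T_i=\mu_iT$ for one matrix $T$ and numbers $\mu_i>0$.

Given $f_i\in L^2(\Omega)$ and $g_1\ge\dots\ge g_N$ in $H^{1/2}(\Gamma)$, the displacements $u_i\in H^1(\Omega)$ and the contact forces $\lambda_j$ satisfy

$$L_iu_i-\lambda_i+\lambda_{i-1}=f_i\ \text{ in }\Omega,\qquad u_i=g_i\ \text{ on }\Gamma,\qquad 1\le i\le N,\tag{2.1}$$

$$u_j-u_{j+1}\ge0,\quad\lambda_j\ge0,\quad(u_j-u_{j+1})\lambda_j=0,\qquad 1\le j\le N-1,\tag{2.2}$$

where $\lambda_0=\lambda_N=0$. For $\gamma>0$ and $\bar\lambda_j\in L^2(\Omega)$, the regularized problem replaces (2.2) by

$$\lambda_j=\max\bigl(0,\bar\lambda_j-\gamma(u_j-u_{j+1})\bigr).\tag{2.3}$$

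System (2.1), (2.3) is the optimality condition of a uniformly convex functional, so it has a unique solution $(u_\gamma,\lambda_\gamma)$. For $N=2$ and $T_i=\mu_iI$, the following method is Algorithm 1 of [2].

**Algorithm 1** (SSNM)

1. Choose $u^{(0)}\in H^1(\Omega)^N$ and set $k=0$.
2. For $1\le j\le N-1$, let $\chi_j^{(k+1)}$ be the characteristic function of
$$\mathcal A_j^{(k+1)}=\{\bar\lambda_j-\gamma(u_j^{(k)}-u_{j+1}^{(k)})>0\}.$$
3. Solve (2.1) for $(u^{(k+1)},\lambda^{(k+1)})$ together with
$$\lambda_j^{(k+1)}=\chi_j^{(k+1)}\bigl(\bar\lambda_j-\gamma(u_j^{(k+1)}-u_{j+1}^{(k+1)})\bigr).$$
4. Replace $k$ by $k+1$ and return to step 2.

Step 3 is uniquely solvable by the Lax–Milgram lemma.

**Theorem 2.1** *Fix $\Omega$ and $T_1,\dots,T_N$ as above. Algorithm 1 converges to $u_\gamma$ in $H^1(\Omega)^N$ for all $f$, $g$, $\bar\lambda$, $\gamma$ and $u^{(0)}$ if and only if the tensions are proportional.*

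This follows from the next two theorems. Inequalities and positive parts of vectors are understood componentwise.

**Theorem 2.2** *Let $T_i=\mu_iT$, and let $G$ be the Dirichlet Green operator of $L=-\operatorname{div}(T\nabla\,\cdot)$. Set*

$$d=\|G1\|_\infty,\qquad\kappa=\gamma\max_j(\mu_j^{-1}+\mu_{j+1}^{-1}),\qquad\theta=\frac{2\kappa d}{1+2\kappa d},$$

*and $E_j^{(k)}=\sum_{i\le j}\mu_i(u_{i\gamma}-u_i^{(k)})$ for $1\le j\le N-1$. For all data, all initial guesses and $k\ge1$,*

$$0\le E^{(k+1)}\le E^{(k)},\qquad\|E^{(k)}\|_\infty\le2\theta^{k-1}\|E^{(1)}\|_\infty.\tag{2.4}$$

*Moreover, $\|E^{(k+1)}\|_\infty\le\varepsilon_k\|E^{(k)}\|_\infty$ with $\varepsilon_k\to0$, and $(u^{(k)},\lambda^{(k)})\to(u_\gamma,\lambda_\gamma)$ in $H^1(\Omega)^N\times L^2(\Omega)^{N-1}$.*

In particular, for identical membranes the factor $\theta$ does not depend on $N$.

**Theorem 2.3** *Suppose that the tensions are not proportional, and let $\bar\lambda=0$. There is $\gamma_0>0$ such that, for every $\gamma\ge\gamma_0$, there exist constants $g_1>\dots>g_N$ and loads $f_i\in C_c^\infty(\Omega)$ with the following property. Algorithm 1 has a cycle of three distinct iterates $v^0,v^1,v^2$, and for every initial guess with $u_1^{(0)}\ge\dots\ge u_N^{(0)}$,*

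$$\lim_{k\to\infty}u^{(3k+2+t)}=v^t\quad\text{in }H^1(\Omega)^N,\qquad t=0,1,2.$$

The theorem applies, for instance, to $T_1=I$ and $T_2=\operatorname{diag}(1,1+\varepsilon)$ for every $\varepsilon>0$. The loads depend on $\gamma$ and vary on fine scales, and we do not estimate $\gamma_0$. No claim is made that cycles are frequent in practice.

## 3 Equivalent reformulations

Let $G_i$ be the Dirichlet Green operator of $L_i$. It is symmetric, positive definite and positivity preserving. Since $\Omega$ is convex, it maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$ [18], and hence compactly into $C(\bar\Omega)$. Let $u^\circ$ solve (2.1) with $\lambda=0$. Then (2.1) is equivalent to

$$u_i=u_i^\circ+G_i(\lambda_i-\lambda_{i-1}).\tag{3.1}$$

Suppose first that $T_i=\mu_iT$. With the convention $U_0=U_N=0$, define a tridiagonal matrix $K$ and functions $b_j$ by

$$(KU)_j=\frac{U_j-U_{j-1}}{\mu_j}+\frac{U_j-U_{j+1}}{\mu_{j+1}},\qquad b_j=\bar\lambda_j-\gamma(u_j^\circ-u_{j+1}^\circ).$$

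**Proposition 3.1** *Let $T_i=\mu_iT$. The partial sums $U_j=\sum_{i\le j}\mu_i(u_i-u_i^\circ)$ of the solution and of the iterates with $k\ge1$ belong to $H_0^1(\Omega)\cap L^\infty(\Omega)$ and satisfy*

$$LU_\gamma=(b-\gamma KU_\gamma)^+,\qquad LU^{(k)}=\chi^{(k)}(b-\gamma KU^{(k)}),\tag{3.2}$$

*where $\chi^{(k)}=\operatorname{diag}(\chi_j^{(k)})$. Moreover, $\mathcal A_j^{(k+1)}=\{(b-\gamma KU^{(k)})_j>0\}$.*

*Proof* Since $G_i=G/\mu_i$, summation of (3.1) gives $U_j=G\lambda_j$. Thus $u_i-u_i^\circ=(U_i-U_{i-1})/\mu_i$, and therefore $\bar\lambda_j-\gamma(u_j-u_{j+1})=(b-\gamma KU)_j$. □

Next let $N=2$ and $\bar\lambda=0$, with arbitrary tensions. Put

$$M=G_1+G_2,\qquad\Psi=u_1^\circ-u_2^\circ,$$

and assume that $\Psi$ is bounded. By (3.1), the gap is $u_1-u_2=\Psi+z$ with $z=M\lambda_1$. For a measurable set $A$, let $z_A$ solve

$$z_A+\gamma M\bigl(\chi_A(\Psi+z_A)\bigr)=0.\tag{3.3}$$

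For $k\ge1$, Algorithm 1 then reads

$$z^{(k+1)}=\Phi(z^{(k)}),\qquad\Phi(z)=z_{A(z)},\qquad A(z)=\{\Psi+z<0\}.\tag{3.4}$$

**Lemma 3.1** *Let $0\le c\le\gamma$ be measurable and $v\in C(\bar\Omega)$. The equation $z+M(cz)=v$ has a unique solution in $C(\bar\Omega)$, and*

$$\|z\|_\infty\le\bigl(1+\gamma|\Omega|^{1/2}\|M\|_{L^2\to L^\infty}\bigr)\|v\|_\infty.\tag{3.5}$$

*Consequently, with $C$ depending only on $M$, $\gamma$ and a bound for $\|\Psi\|_\infty$,*

$$\|z_A\|_\infty\le C,\qquad\|z_A-z_{A'}\|_\infty\le C\|M\chi_{A\triangle A'}\|_\infty.\tag{3.6}$$

*Proof* Multiply the equation by $cz$ and integrate. Since $M$ is positive definite, $\|\sqrt c\,z\|_2\le\|\sqrt c\,v\|_2$. Hence $\|cz\|_2\le\gamma\|v\|_2$, which gives (3.5) and uniqueness. Existence follows from the Fredholm alternative. For (3.6), apply (3.5) to (3.3) and to

$$z_A-z_{A'}+\gamma M\bigl(\chi_A(z_A-z_{A'})\bigr)=\gamma M\bigl((\chi_{A'}-\chi_A)(\Psi+z_{A'})\bigr),$$

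and use that $M$ preserves positivity. □

## 4 Semismooth Newton method for proportional tensions

In this section $T_i=\mu_iT$. The Dirichlet resolvent $R=(L+\kappa)^{-1}$ preserves positivity and is bounded from $L^2$ to $L^\infty$. Let $\phi=d+G1$ and $\|V\|_\phi=\max_j\|V_j/\phi\|_\infty$, and note that $d\le\phi\le2d$.

**Lemma 4.1** *Let $\chi$ be a diagonal matrix of characteristic functions, and let $P_\chi=\kappa I-\gamma\chi K$. Then $P_\chi$ has nonnegative entries and $\|RP_\chi V\|_\phi\le\theta\|V\|_\phi$. If $V\in H_0^1(\Omega)^{N-1}$ solves*

$$(L+\gamma\chi K)V=r\in L^2(\Omega)^{N-1},$$

*then $\|V\|_\infty\le C\|r\|_2$ with $C$ independent of $\chi$, and $r\ge0$ implies $V\ge0$.*

*Proof* The matrix $\gamma K$ has nonpositive off-diagonal entries, nonnegative row sums, and diagonal entries at most $\kappa$. Hence $P_\chi$ has nonnegative entries and row sums at most $\kappa$. Further,

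$$(L+\kappa)\phi=1+\kappa\phi\ge\Bigl(\frac1{2d}+\kappa\Bigr)\phi=\frac\kappa\theta\,\phi,$$

and $\phi>0$ on $\Gamma$. The scalar maximum principle gives $\kappa R\phi\le\theta\phi$, which proves the norm bound.

A solution $V$ is bounded because $LV\in L^2$, and it satisfies $V=RP_\chi V+Rr$. Thus $V=\sum_{n\ge0}(RP_\chi)^nRr$, which gives the remaining claims. □

*Proof of Theorem 2.2* We have $E^{(k)}=U_\gamma-U^{(k)}$. For $k\ge1$, put

$$s=b-\gamma KU_\gamma,\qquad s^{(k)}=b-\gamma KU^{(k)}=s+\gamma KE^{(k)}.$$

Then $\chi^{(k+1)}s^{(k)}=(s^{(k)})^+$, and (3.2) yields

$$(L+\gamma\chi^{(k)}K)E^{(k)}=s^+-\chi^{(k)}s\ge0,\tag{4.1}$$

$$(L+\gamma\chi^{(k+1)}K)(U^{(k+1)}-U^{(k)})=(s^{(k)})^+-\chi^{(k)}s^{(k)}\ge0.$$

By Lemma 4.1, $0\le E^{(k+1)}\le E^{(k)}$.

Let $\chi=\operatorname{diag}(\chi_{\{s_j>0\}})$. From (4.1) and this monotonicity we obtain

$$\begin{aligned}(L+\kappa)E^{(k+1)}&=P_{\chi^{(k+1)}}E^{(k+1)}+s^+-\chi^{(k+1)}s\\&\le P_{\chi^{(k+1)}}E^{(k)}+s^+-\chi^{(k+1)}s\\&=\kappa E^{(k)}+s^+-(s^{(k)})^+\\&\le\kappa E^{(k)}+\chi(s-s^{(k)})=P_\chi E^{(k)}.\end{aligned}$$

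Hence $\|E^{(k+1)}\|_\phi\le\theta\|E^{(k)}\|_\phi$, which proves (2.4).

Let $\delta_k=2\kappa\|E^{(k)}\|_\infty$, so that $|s_j-s_j^{(k)}|\le\delta_k\to0$. Wherever $s_j^+-\chi_j^{(k+1)}s_j$ is nonzero, it equals $|s_j|$, and exactly one of $s_j$, $s_j^{(k)}$ is positive. At such points $0<|s_j|\le\delta_k$. Lemma 4.1 and (4.1) therefore give

$$\|E^{(k+1)}\|_\infty\le C\delta_k\sum_j|\{0<|s_j|\le\delta_k\}|^{1/2}.$$

These measures tend to zero, which proves superlinear convergence. The same bound on the right side of (4.1) shows that $\lambda_\gamma-\lambda^{(k+1)}=LE^{(k+1)}\to0$ in $L^2$. By (3.1), the displacements converge in $H^1$. □

*Remark 4.1* The monotonicity of gaps and active sets used in [2] fails for $N=3$. Take $\bar\lambda=0$, $u^{(0)}=0$ and $u^\circ=(0,0,G1)$. Then $u^{(1)}=u^\circ$, $\mathcal A_1^{(2)}=\emptyset$ and $\mathcal A_2^{(2)}=\Omega$. Hence $U_1^{(2)}=0$ and $U_2^{(2)}>0$. The first gap decreases from $0$ to $-U_2^{(2)}/\mu_2$, and $\mathcal A_1^{(3)}=\Omega$.

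## 5 Failure of the maximum principle

In this section $T_1$ and $T_2$ are not proportional. Let

$$F_i(x)=-\frac{\log(x^{\mathsf T}T_i^{-1}x)}{4\pi\sqrt{\det T_i}},\qquad F=F_1+F_2.$$

The kernel of $M$ is $F(x-y)$ plus a function in $C^\infty(\Omega\times\Omega)$. It is positive and bounded above by $C(1+|\log|x-y||)$.

**Lemma 5.1** *There is a nonzero $\tau\in C_c^\infty(\mathbb R^2)$ such that $\int\tau=0$ and $F*\tau>0$ on $\operatorname{supp}\tau$.*

*Proof* A linear substitution $x=Bx'$ replaces $T_i$ by $B^{-1}T_iB^{-\mathsf T}$ and does not affect the claim. We may therefore assume that $T_i=\operatorname{diag}(\alpha_i^2,\beta_i^2)$ with $\alpha_i,\beta_i>0$.

Inside an ellipse $\mathcal E=\{x_1^2/a^2+x_2^2/b^2<1\}$, we have the classical formula [19, Art. 159]

$$-\frac1{2\pi}\int_{\mathcal E}\log|x-y|\,dy=\text{const}-\frac{bx_1^2+ax_2^2}{2(a+b)}.$$

Rescaling the coordinates for each $F_i$, we find that on the disc $D_r=\{|x|\le r\}$,

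$$F*\chi_{D_r}=C(r)-q_1x_1^2-q_2x_2^2,\tag{5.1}$$

where

$$q_1=\sum_{i=1}^2\frac1{2\alpha_i(\alpha_i+\beta_i)},\qquad q_2=\sum_{i=1}^2\frac1{2\beta_i(\alpha_i+\beta_i)}.$$

Stretching $x_2$ multiplies $\beta_1$ and $\beta_2$ by a common factor. We have $q_1<q_2$ when this factor is small, and $q_1>q_2$ when it is large. So we may also assume that $q_1=q_2=q$.

Let $\sigma$ be the uniform probability measure on the unit circle. Its potential $F*\sigma$ is continuous. By (5.1), the potential of the ring $D_r\setminus D_1$ is constant on $D_1$ for $r>1$. Dividing by the area of the ring and letting $r\downarrow1$, we see that $F*\sigma$ is constant on $D_1$.

The measure $\tau_1=\pi^{-1}\chi_{D_1}\,dx-\sigma$ has mass zero. Hence

$$\int F*\tau_1\,d\sigma=\int F*\sigma\,d\tau_1=0.$$

Together with (5.1), this gives

$$F*\tau_1=\frac q\pi(1-|x|^2)\ge0\quad\text{on }D_1.\tag{5.2}$$

In polar coordinates, $F=-c_0\log r+\omega(\vartheta)$ with $c_0>0$ and

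$$\omega(\vartheta)=-\sum_{i=1}^2\frac1{4\pi\alpha_i\beta_i}\log\Bigl(\frac{\cos^2\vartheta}{\alpha_i^2}+\frac{\sin^2\vartheta}{\beta_i^2}\Bigr).$$

Since the tensions are not proportional, $\alpha_i\ne\beta_i$ for some $i$. So $\omega$ is a strictly convex function of $\cos^2\vartheta$ and is not constant. By periodicity, $\omega''(\vartheta_0)<0$ for some $\vartheta_0$.

The first moments of $\tau_1$ vanish, and $\int x_ix_j\,d\tau_1=-\delta_{ij}/4$. Taylor expansion gives, as $r\to\infty$,

$$F*\tau_1=-\tfrac18\Delta F+O(r^{-3})=-\frac{\omega''(\vartheta)}{8r^2}+O(r^{-3}).$$

Choose a small closed disc $D'$, far away in the direction $\vartheta_0$, on which $F*\tau_1>0$. Let $\sigma'$ be the uniform probability measure on $D'$. Since $F\to-\infty$ at infinity, we may take $D'$ so far away that $F*(\sigma-\sigma')>0$ on $D_1$.

The measure $\tau_1+\varepsilon(\sigma-\sigma')$ has mass zero and a continuous potential. For small $\varepsilon>0$, this potential is positive on $D'$, and by (5.2) also on $D_1$. A sufficiently fine mollification gives $\tau$. □

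Small copies of $\tau$ change the potential where they are placed and have almost no effect elsewhere. This leads to the next lemma.

**Lemma 5.2** *Let $B$ be an open disc with $\bar B\subset\Omega$, and let $Z\subset\Omega\setminus\bar B$ be compact. For any $\ell\in C_c^\infty(B)$, $a\in\mathbb R$ and $\varepsilon>0$, there is $\hat\ell\in C_c^\infty(B)$ such that*

$$|M\hat\ell-a|\le\varepsilon\ \text{ on }\operatorname{supp}\hat\ell,\qquad|M\hat\ell-M\ell|\le\varepsilon\ \text{ on }Z.$$

*Proof* Since $F(rx)=F(x)-c_0\log r$ and $\int\tau=0$, dilations preserve the properties of $\tau$. We may thus assume that $\operatorname{supp}\tau$ lies in the unit disc and that

$$0\le1-F*\tau\le\rho<1\quad\text{on }\operatorname{supp}\tau.$$

Put $e(\ell)=\max_{\operatorname{supp}\ell}|M\ell-a|$, with $e(0)=0$. It suffices to construct $\hat\ell_n\in C_c^\infty(B)$ such that

$$\limsup_{n\to\infty}e(\hat\ell_n)\le\rho\,e(\ell),\qquad M\hat\ell_n\to M\ell\ \text{ uniformly on }Z.\tag{5.3}$$

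Indeed, finitely many repetitions of this step prove the lemma.

Consider the $O(n^2)$ squares $Q$ of a grid of width $1/n$ that meet $\operatorname{supp}\ell$, with centres $x_Q$. Set $r=n^{-4}$ and

$$\tau_Q(x)=r^{-2}\tau\Bigl(\frac{x-x_Q}r\Bigr),\qquad\sigma_Q=\frac{\tau_Q^2}{\int\tau_Q^2},\qquad m_Q=\int_Q\ell,\qquad e_Q=M\ell(x_Q)-a.$$

For large $n$, the function

$$\hat\ell_n=\sum_Q(m_Q\sigma_Q-e_Q\tau_Q)$$

belongs to $C_c^\infty(B)$. The following estimates are uniform in $x\in\bar B\cup Z$.

The load $m_Q\sigma_Q-\ell\chi_Q$ has mass zero and $L^1$ norm $O(n^{-2})$. Its potential at $x$ is $O(n^{-2}\log n)$. We use this bound for the $O(n)$ squares within distance $n^{-1/2}$ of $x$. On each of the other squares, the kernel varies by $O(n^{-1/2})$. Summation gives

$$M\Bigl(\sum_Qm_Q\sigma_Q\Bigr)(x)=M\ell(x)+O(n^{-1/2}).\tag{5.4}$$

Since $\int\tau=0$, we also have

$$M\tau_Q(x)=(F*\tau)\Bigl(\frac{x-x_Q}r\Bigr)+O(r),\qquad|(F*\tau)(\xi)|\le\frac C{|\xi|}\ \text{ for }|\xi|\ge2.$$

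Thus the terms $e_QM\tau_Q(x)$ with $|x-x_Q|\ge1/(2n)$ sum to $O(n^3r)=O(1/n)$. With (5.4), this proves the convergence on $Z$.

A point of $\operatorname{supp}\hat\ell_n$ has the form $x=x_Q+r\xi$ with $\xi\in\operatorname{supp}\tau$. There the same estimates give

$$M\hat\ell_n(x)-a=e_Q\bigl(1-(F*\tau)(\xi)\bigr)+o(1).$$

Since $|e_Q|\le e(\ell)+o(1)$, we obtain (5.3). □

Fix open discs $B_0$, $B_1$ whose closures are disjoint and contained in $\Omega$.

**Proposition 5.1** *There are nonzero $\ell_0\in C_c^\infty(B_0)$ and $\ell_1\in C_c^\infty(B_1)$, with supports $S_0$ and $S_1$, such that*

$$M\ell_1>M\ell_0>0\ \text{ on }S_0,\qquad0>M\ell_1>M\ell_0\ \text{ on }S_1.\tag{5.5}$$

*Proof* Since the kernel is positive, some $\ell\in C_c^\infty(B_0)$ satisfies $M\ell\le-3$ on $\bar B_1$. Lemma 5.2 with $a=1$ and $\varepsilon=1/2$ gives $\ell_0$ with $\frac12\le M\ell_0\le\frac32$ on $S_0$ and $M\ell_0\le-2$ on $\bar B_1$. In the same way we find $\ell_1$ with $-\frac32\le M\ell_1\le-\frac12$ on $S_1$ and $M\ell_1\ge2$ on $\bar B_0$. □

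## 6 Cycles for non-proportional tensions

We keep the assumptions of Sect. 5. We first obtain a cycle for a problem in which contact is confined to finitely many discs. The index $t$ is taken modulo 3.

**Proposition 6.1** *There is $\gamma_0>0$ such that, for every $\gamma\ge\gamma_0$, there exist finitely many disjoint closed discs $\mathcal D_\nu\subset B_0\cup B_1$, numbers $p_\nu$ and $m>0$, index sets $I_0,I_1,I_2$, and functions $\zeta^t\in C(\bar\Omega)$ with the following properties:*

1. *$I_0\ne\emptyset$ and $I_0\cap I_2=\emptyset$.*
2. *$\zeta^t=-\gamma M\bigl(\sum_{\nu\in I_t}\chi_{\mathcal D_\nu}(p_\nu+\zeta^t)\bigr)$.*
3. *On $\mathcal D_\nu$, we have $p_\nu+\zeta^t\le-3m$ if $\nu\in I_{t+1}$, and $p_\nu+\zeta^t\ge3m$ otherwise.*
4. *$p_\nu\le-3m$ if $\nu\in I_0$, and $p_\nu\ge3m$ otherwise.*

*Proof* We start with a variable penalty coefficient $c(x)$ in place of $\gamma$. Set

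$$\lambda^0=\ell_0,\qquad\lambda^1=\ell_1-\varepsilon\ell_0^+,\qquad\lambda^2=-\varepsilon\ell_1^+,\qquad z^t=M\lambda^t.$$

By (5.5), we can fix $\varepsilon>0$ so small that

$$z^1>z^0>0\ge z^2\ \text{ on }S_0,\qquad0\ge z^2>z^1>z^0\ \text{ on }S_1.\tag{6.1}$$

Choose $\delta>0$ smaller than both $\min_{S_0}z^0$ and $\min_{S_1}(z^1-z^0)$. Define $\psi$ and $c$ on four disjoint open sets by the table below, and let both vanish elsewhere. The signs in the last four columns follow from (6.1).

| Set | $\psi$ | $c$ | $\psi+z^0$ | $\psi+z^1$ | $\psi+z^2$ | $\psi$ |
|---|---|---|---|---|---|---|
| $O_1=\{\ell_0<0\}$ | $\delta-z^0$ | $-\ell_0/\delta$ | $+$ | $+$ | $-$ | $-$ |
| $O_2=\{\ell_0>0\}$ | $-\dfrac{z^1+\varepsilon z^0}{1+\varepsilon}$ | $\dfrac{(1+\varepsilon)\ell_0}{z^1-z^0}$ | $-$ | $+$ | $-$ | $-$ |
| $O_3=\{\ell_1<0\}$ | $\delta-z^1$ | $-\ell_1/\delta$ | $-$ | $+$ | $+$ | $+$ |
| $O_4=\{\ell_1>0\}$ | $-\dfrac{z^2+\varepsilon z^1}{1+\varepsilon}$ | $\dfrac{(1+\varepsilon)\ell_1}{z^2-z^1}$ | $-$ | $-$ | $+$ | $+$ |

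Each formula is continuous on the compact set $S_0$ or $S_1$, and the indicated signs are strict there. So the quantities in the last four columns have modulus at least $4m$ for some $m>0$. The coefficient $c$ is bounded, and it is positive on each $O_i$. Put

$$A_0=O_1\cup O_2,\qquad A_1=O_2\cup O_3\cup O_4,\qquad A_2=O_4.$$

Substitution in each row gives

$$\lambda^t=-c\chi_{A_t}(\psi+z^t).\tag{6.2}$$

Within $\bigcup O_i$, the function $\psi+z^t$ is negative exactly on $A_{t+1}$, and $\psi$ is negative exactly on $A_0$.

Now let $\gamma\ge\gamma_0:=2\|c\|_\infty$. Take the closed squares $Q_\nu$ of a grid of width $1/n$ that lie in one of the sets $O_i$, with centres $x_\nu$. Let $\mathcal D_\nu$ be the closed disc with centre $x_\nu$ and area $\gamma^{-1}\int_{Q_\nu}c$. This area is at most $|Q_\nu|/2$, so the discs are disjoint. Set $p_\nu=\psi(x_\nu)$ and $I_t=\{\nu:Q_\nu\subset A_t\}$. Properties 1 and 4 hold for large $n$. By Lemma 3.1, property 2 defines functions $\zeta_n^t$.

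Let $c_n^t=\gamma\sum_{\nu\in I_t}\chi_{\mathcal D_\nu}$ and $\psi_n=\sum_\nu p_\nu\chi_{\mathcal D_\nu}$. By (6.2),

$$\zeta_n^t-z^t+M\bigl(c_n^t(\zeta_n^t-z^t)\bigr)=M\bigl(c\chi_{A_t}(\psi+z^t)-c_n^t(\psi_n+z^t)\bigr).\tag{6.3}$$

The functions $c_n^t$ are uniformly bounded and have the same integral as $c\chi_{A_t}$ over each $Q_\nu$. The squares exhaust the open sets $O_i$, so $c_n^t\rightharpoonup c\chi_{A_t}$ in $L^2$. Also, $c_n^t(\psi_n-\psi)\to0$ uniformly.

By compactness of $M$, the right side of (6.3) tends to zero uniformly. Lemma 3.1 gives $\zeta_n^t\to z^t$ uniformly, and property 3 follows for large $n$. □

*Proof of Theorem 2.3* Let first $N=2$. Fix $\gamma\ge\gamma_0$ and the objects of Proposition 6.1. Below, $\eta>0$ is small, and all constants are independent of $\eta$.

*Step 1: the data.* Let $r_\nu$ be the radius of $\mathcal D_\nu$, and let $\mathcal D_\nu^\eta$ be the concentric disc of radius $r_\nu+\eta$. For small $\eta$, these discs are disjoint and lie in $B_0\cup B_1$, and property 3 holds on them with $2m$ in place of $3m$.

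Choose $\Theta\in C^\infty(\mathbb R)$ with $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$ and $\Theta'>0$ on $(0,1)$. Put $\Lambda=\max_\nu|p_\nu|+\max_t\|\zeta^t\|_\infty+2m$, and define

$$\Psi(x)=p_\nu+(\Lambda-p_\nu)\,\Theta\Bigl(\frac{|x-x_\nu|-r_\nu}\eta\Bigr)\ \text{ on }\mathcal D_\nu^\eta,\qquad\Psi=\Lambda\ \text{ elsewhere}.$$

Then $|\Psi|\le\Lambda$ and $\Psi-\Lambda\in C_c^\infty(\Omega)$. The data

$$g_1=\Lambda,\qquad g_2=0,\qquad f_1=L_1\Psi,\qquad f_2=0$$

give $u^\circ=(\Psi,0)$. A non-penetrating initial guess has an empty active set. Hence $z^{(1)}=0$, and the iteration continues by (3.4). By property 2, $\zeta^t=z_A$ for $A=\bigcup_{\nu\in I_t}\mathcal D_\nu$.

*Step 2: three sets visited in turn.* By (3.3), (3.6) and interior elliptic estimates, all functions $z_A$ have a common Lipschitz constant $C_1$ on $\bar B_0$ and on $\bar B_1$. Let $X_t$ consist of those $z\in C(\bar\Omega)$ that obey this Lipschitz bound and satisfy $\|z-\zeta^t\|_\infty\le m$. Each $X_t$ is nonempty and closed.

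If $\|z-\zeta^t\|_\infty\le m$, then $\Lambda+z\ge m$. Property 3 and the bound $\Psi\ge p_\nu$ on $\mathcal D_\nu^\eta$ give

$$\bigcup_{\nu\in I_{t+1}}\mathcal D_\nu\subset A(z)\subset\bigcup_{\nu\in I_{t+1}}\mathcal D_\nu^\eta.\tag{6.4}$$

By property 4, this also holds with $t=2$ whenever $\|z\|_\infty\le m$. For any set $A$ between the two unions in (6.4), estimate (3.6) and the boundedness of $M:L^2\to L^\infty$ yield

$$\|z_A-\zeta^{t+1}\|_\infty\le C\eta^{1/2}\le m/2\tag{6.5}$$

when $\eta$ is small. Thus $\Phi(X_t)\subset X_{t+1}$ and $\Phi(0)\in X_0$.

*Step 3: contraction.* Let $z,\hat z\in X_t$ and $\nu\in I_{t+1}$. On the ring $\mathcal D_\nu^\eta\setminus\mathcal D_\nu$,

$$\Psi+z=(p_\nu+z)+(\Lambda-p_\nu)\Theta=(\Lambda+z)-(\Lambda-p_\nu)(1-\Theta).$$

Here $p_\nu+z\le-m$, $\Lambda+z\ge m$ and $2m\le\Lambda-p_\nu\le2\Lambda$. So $\Psi+z$ is negative where $\Theta<m/(2\Lambda)$, and positive where $1-\Theta<m/(2\Lambda)$.

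In the remaining part of the ring, the radial derivative of $\Psi$ is at least $c_1/\eta$ for some $c_1>0$. Take $\eta$ so small that $c_1/\eta\ge2C_1$. On each ray from $x_\nu$, the functions $\Psi+z$ and $\Psi+\hat z$ then have exactly one zero each in the ring. These zeros are at distance at most $2\eta\|z-\hat z\|_\infty/c_1$.

Use polar coordinates about $x_\nu$. For $y$ in the ring and any $x$, we have $|x-y|\ge r_\nu|\sin(\vartheta_x-\vartheta_y)|$. Since $\log|\sin\vartheta|$ is integrable, the logarithmic bound on the kernel gives

$$|A(z)\triangle A(\hat z)|+\|M\chi_{A(z)\triangle A(\hat z)}\|_\infty\le C\eta\|z-\hat z\|_\infty.\tag{6.6}$$

By (3.6), we can fix $\eta$ so small that each map $\Phi:X_t\to X_{t+1}$ has Lipschitz constant at most $1/2$.

Consequently, $\Phi^3$ has a unique fixed point $z_*^0\in X_0$. With $z_*^t=\Phi^t(z_*^0)$, we have $z^{(3k+2+t)}\to z_*^t$ uniformly. By (6.4), a disc $\mathcal D_\nu$ with $\nu\in I_0$ lies in $A(z_*^2)$ and does not meet $A(z_*^1)$. So the orbit is not constant, and its period is exactly three.

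By (6.6), the forces $-\gamma\chi_{A(z^{(k)})}(\Psi+z^{(k+1)})$ converge in $L^2$ along each residue class modulo 3. By (3.1), the displacements converge in $H^1$ along these classes. This proves the theorem for $N=2$.

*Step 4: more membranes.* If $N>2$, some adjacent tensions $T_j$, $T_{j+1}$ are not proportional. Use the data above for this pair. By (3.6), all forces in its iteration satisfy $\|G_j\lambda\|_\infty+\|G_{j+1}\lambda\|_\infty\le C_2$.

Give the other membranes zero loads and strictly ordered constant heights, with $g_i>\Lambda+C_2$ for $i<j$ and $g_i<-C_2$ for $i>j+1$. By induction on $k$, all active sets other than the $j$th remain empty. The iteration is therefore the one already analysed. □

## 7 Finite element results

Both alternatives have discrete counterparts. Let $\Omega$ be a convex polygon, and use continuous piecewise linear elements.

**Proposition 7.1** *Let the tensions be proportional, and let the stiffness matrix of $L$ be a nonsingular M-matrix. If the contact terms are evaluated by nodal quadrature, the discrete Algorithm 1 reaches the discrete regularized solution in finitely many steps from any initial guess.*

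*Proof* Let $L_h$ be the stiffness matrix multiplied from the left by the inverse lumped mass matrix. Proposition 3.1 holds with $L_h$ in place of $L$. The vector $\phi=L_h^{-1}\mathbf 1$ is positive and satisfies $(L_h+\kappa)\phi\ge(\kappa+1/\max\phi)\phi$. With this weight, the arguments of Sect. 4 give linear convergence. There are finitely many active sets, so the iterates take finitely many values and are eventually equal to their limit. □

**Proposition 7.2** *Let $N=2$ with non-proportional tensions, and take $\gamma$ and the data constructed for Theorem 2.3. Consider quasi-uniform meshes, with the loads and the contact terms integrated exactly. For all sufficiently small mesh sizes $h$, the discrete Algorithm 1 does not converge from any non-penetrating initial guess.*

*Proof* The standard $L^2$ error estimate and an inverse inequality [20] give $\|G_{ih}-G_i\|_{L^2\to L^\infty}\le Ch$ for the Galerkin solution operators. Hence $\Psi_h\to\Psi$ uniformly, and $M_h\to M$ in this operator norm. Since $M_h$ is positive semidefinite, (3.5) holds for it uniformly in $h$.

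It follows that the discrete gap computed with an active set $A$ tends to $\Psi+z_A$ in $L^\infty$, uniformly in $A$. Take $h$ so small that the difference is at most $m/2$. Induction with (6.4) and (6.5) shows that the gap at step $3k+2+t$ is within $m$ of $\Psi+\zeta^t$. On a disc $\mathcal D_\nu$ with $\nu\in I_0$, this gap is at least $2m$ for $t=1$ and at most $-2m$ for $t=2$. Hence it does not converge. □
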